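# Propagating two-term disjunctions can be exponentially stronger than branch-and-cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker and Osorio argued that scheduling disjunctions and semicontinuous variables are better kept in logical form than embedded in an integer program. This paper shows that the advantage can be exponential. It exhibits infeasible mixed logical/linear models, of size polynomial in $n$, that are refuted without branching by one pass that propagates disjunctions of two linear inequalities. Every branch-and-cut refutation of their big-M formulations needs $2^{\Omega(n)}$ nodes and cuts, even with arbitrary split disjunctions, split cuts and unbounded coefficients.

The bound holds for a broad class of formulations with at most $2^n$ variables, in which no auxiliary variable depends nonadditively on two specified groups of model variables. This class allows binary expansions, bound literals and, for a disjunctive form of the model, convex hull formulations of the individual disjunctions. The continuous variables have ranges of order $n^n$. A purely clausal version shows that stabbing planes and semantic cutting planes can require exponentially more steps than resolution over parities.

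## 1. Introduction

Mixed logical/linear programming (MLLP), as developed by Hooker and Osorio [15], uses logical formulas to switch linear constraints on and off. Mixed integer/linear programming (MILP) does the same work with integer variables. A basic question is whether the choice affects only convenience and overhead, or whether reasoning with the logical form can accomplish something that branching and cutting cannot.

### 1.1. Disjunctions as conclusions

If two operations of unit length start at times $x$ and $z$ and may not overlap, then

$$(x\geq z+1)\vee(z\geq x+1). \tag{1}$$

When $z$ is a constant, (1) makes $x$ a semicontinuous variable. The experiments in [15] favored the logical form for both kinds of constraint. The explanation offered there is that the convex hull of (1) carries almost no information, so that integer variables enlarge the linear program to little purpose.

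There is a second difference. A logic-based method can *derive* a constraint of the form (1), store it and use it many times. Branch-and-cut stores only inequalities. It can exploit a new disjunction by branching on it, but must then treat the two sides separately.

It is not obvious that this is a real loss. Inequalities in 0–1 variables can express nonconvex information about continuous ones. Moreover, branching on general hyperplanes is very powerful. It simulates resolution and cutting plane proofs, and it refutes Tseitin's parity contradictions in quasipolynomial size [5].

### 1.2. Aim of this paper

The purpose is to prove that the loss can be exponential. Three related families of models are constructed, each of size polynomial in a parameter $n$.

- Each model is refuted in polynomially many steps by multivalent resolution and substitution of equals for equals. Only one nonconvex condition is propagated: (1), its semicontinuous form, or its analog for bit vectors (Theorem 1).
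- Each model requires a branch-and-cut tree with at least $2^{n/80}$ leaves, for large $n$, in every *additive* formulation with at most $2^n$ variables (Theorem 2). The tree may branch on arbitrary hyperplanes, treat the continuous variables as integers, and use the convex hull of any $n/6$ model constraints at no cost.

A formulation is additive if each of its variables is the sum of a function of one group of model variables and a function of the other. Section 4 specifies the groups and shows that some such restriction is necessary. The lower bound is exponential in a fixed power of the model size, and no attempt is made to optimize that power.

### 1.3. Previous work

Branching on general split disjunctions was formalized as the *stabbing planes* system by Beame et al. [5]. Its relation to cutting planes is studied in [4,7,10]. Fleming et al. [10] obtained exponential lower bounds when coefficients are small. Gläser and Pfetsch [13] removed this restriction by converting trees to monotone real circuits, which Pudlák [22] had used for cutting planes. Section 5 adapts their binary search construction.

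Krajíček [18] introduced a proof system whose lines are disjunctions of inequalities. When these disjunctions may be long, a superpolynomial advantage over branch-and-cut follows by combining [13] with the short refutations of Atserias and Bonet [2]. This says nothing about (1). In fact, proofs with boundedly many terms per line and small coefficients themselves yield small monotone circuits [18]. No superpolynomial advantage appears to have been known for proofs with boundedly many terms per line.

The same issue arises in communication complexity. Folwarczný [11] showed that dag-like protocols that test an equality are equivalent to those that test two inequalities, and are at least as strong as those that test one. The results below show that they are exponentially stronger.

### 1.4. Other approaches

The value of introducing new atomic propositions is familiar in satisfiability modulo theories [6]. Related ideas in optimization are conflict analysis [1], lazy clause generation [21] and binarization [8]. These last three introduce propositions about one variable at a time, and the lower bound here permits all such propositions.

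The proof builds on the lifting theorem of Garg et al. [12], its treatment by Lovett et al. [20], and the notion of blockwise density in [14]. That theorem transfers a lower bound on resolution width and does not apply directly, because the present models have a refutation that mentions at most two jobs at a time. The new ingredient is a shifting argument. It shows that one inequality cannot remember that two large numbers are equal, even though it can remember which of them is larger.

The layered models resemble the colored local search principle of [19]. Equality tests were used in [9] for a different purpose, namely to show that large coefficients save space in cutting plane proofs.

### 1.5. Outline of the paper

Section 2 presents the models, and Section 3 refutes them by logic processing. Section 4 defines formulations and trees and states the lower bound. Its proof occupies Sections 5 and 6. Section 7 draws conclusions.

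## 2. The models

Throughout, $n$ is a sufficiently large integer, logarithms have base 2, and

$$k=\lceil n\log n\rceil,\qquad M=2^k,\qquad m=n^8,\qquad w=\lfloor n/6\rfloor .$$

Write $[m]=\{1,\dots,m\}$. A set $P$ of *jobs* is arranged in $n$ layers. The first layer contains a single job $p_0$, and every other layer contains $n$ jobs. Thus $|P|\leq n^2$.

### 2.1. A scheduling model

Job $p$ has a start time $x_p\in[1,M]$ and selects one of its own $m$ machines, denoted $h_p\in[m]$. A pair $(p,i)$ consisting of a job and one of its machines is a *cell*. Each cell has a maintenance operation that starts at time $z_{pi}\in[1-M,2M]$.

Each cell also has a discrete variable $g_{pi}$, whose values are called *labels*. If $p$ is not in the last layer, the labels are the jobs of the next layer. Otherwise they are 1 and 2.

The constraints, for all applicable indices, are

$$(h_{p_0}=i)\rightarrow(x_{p_0}=z_{p_0i}), \tag{2}$$

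$$(h_p=i\wedge g_{pi}=u\wedge h_u=j)\rightarrow(x_p-z_{pi}=x_u-z_{uj}), \tag{3}$$

and, for $p$ in the last layer,

$$\begin{aligned}(h_p=i\wedge g_{pi}=1)&\rightarrow(x_p\geq z_{pi}+1),\\ (h_p=i\wedge g_{pi}=2)&\rightarrow(z_{pi}\geq x_p+1).\end{aligned} \tag{4}$$

The first job starts together with the maintenance of its machine. Every job before the last layer passes its offset from maintenance to a job in the next layer. No job in the last layer may overlap maintenance. The model is therefore infeasible. It has $O(n^{19})$ constraints, and its numbers have $O(n\log n)$ bits.

The *big-M formulation* has a 0–1 indicator for each value of each discrete variable. Each linear constraint in (2)–(4) is relaxed by $4M$ times the number of false terms in its antecedent.

### 2.2. A disjunctive form

The conjunctions can be eliminated. Replace $x_p-z_{pi}$ by a single variable $t_{pi}\in[-2M,2M]$. Introduce slack variables $r_{pi},s_{piu}\in[0,4M]$, where $u$ ranges over the labels of cell $(p,i)$. Impose the linear system

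$$\begin{aligned}
&|t_{p_0i}|\leq r_{p_0i},\\
&|t_{pi}-t_{uj}|\leq r_{pi}+s_{piu}+r_{uj},\\
&t_{pi}\geq 1-r_{pi}-s_{pi1},\quad t_{pi}\leq -1+r_{pi}+s_{pi2}\qquad(p\text{ in the last layer})
\end{aligned} \tag{5}$$

and the disjunctions

$$\bigvee_{i}(r_{pi}\leq 0)\ \text{ for each job},\qquad \bigvee_u(s_{piu}\leq 0)\ \text{ for each cell}. \tag{6}$$

This is an ordinary disjunctive program with one inequality per disjunct. The variables $h_p$ and $g_{pi}$ now name the disjuncts that are enforced.

### 2.3. A clausal form

Large numbers can be avoided by letting $x_p$ and $z_{pi}$ be vectors of $k$ bits. The equations in (2) and (3) are then read bit by bit, modulo 2. The labels in the last layer become $1,\dots,k$, and (4) is replaced by

$$(h_p=i\wedge g_{pi}=\nu)\rightarrow(x_{p\nu}\neq z_{pi\nu}). \tag{7}$$

Each of these constraints involves at most seven atomic propositions and is written as a set of clauses. Further clauses say that each discrete variable takes exactly one value. The result is an unsatisfiable clause set of polynomial size.

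## 3. Logic processing

Two inference rules suffice. They apply to clauses whose terms are conditions on the discrete variables or on the offsets $x_p-z_{pi}$.

The first is multivalent resolution [15]. From clauses $C\vee(h\neq i)$, one for each value $i$ of $h$, it infers $C$.

The second is substitution. Given a constraint $G\rightarrow(f=f')$ and a clause $C$, it infers $\neg G\vee C'$, where $C'$ results from replacing $f'$ by $f$ in $C$. Terms that become identically false are deleted.

**Theorem 1.** *Each model of Section 2 has a refutation without branching whose number of steps is linear in the size of the model. It uses only multivalent resolution and substitution, preceded in the disjunctive form by additions of at most four inequalities.*

**Proof.** Begin with the scheduling model. Let $N_{pi}$ be the disjunction

$$(x_p-z_{pi}\geq 1)\vee(x_p-z_{pi}\leq -1).$$

The clauses

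$$(h_p\neq i)\vee N_{pi} \tag{8}$$

are derived layer by layer, starting with the last. There they result from resolving the two constraints (4) on $g_{pi}$.

Suppose (8) has been derived for every cell $(u,j)$ in the layer after that of $p$. Substitution with (3) yields

$$(h_p\neq i)\vee(g_{pi}\neq u)\vee(h_u\neq j)\vee N_{pi}.$$

Resolving on $h_u$ and then on $g_{pi}$ gives (8). Finally, substitution with (2) turns (8) for $p_0$ into $h_{p_0}\neq i$. Resolving on $h_{p_0}$ gives the empty clause.

In the disjunctive form, add the relevant disjuncts of (6) to the inequalities (5). This recovers (2)–(4) with $t_{pi}$ in place of $x_p-z_{pi}$, and the same derivation applies. In the clausal form, use $N_{pi}=\bigvee_\nu(x_{p\nu}\neq z_{pi\nu})$ and substitute one bit at a time. □

In the first two models, every derived clause contains at most three discrete terms and two inequalities. In the disjunctive form, (8) simply says that $t_{pi}$ is semicontinuous when $h_p=i$.

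## 4. Branch-and-cut

### 4.1. Formulations

The three models can be treated together. For the first two, let

$$A=\{1,\dots,M\},\qquad B=\{1-M,\dots,2M\}.$$

For the clausal form, let $A=B=\{0,1\}^k$ with addition modulo 2. In either case put $\Delta=A-A$. Then $|A|=M$, $|B|\leq 3M$ and $A-\Delta\subseteq B$. Every cell has at most $k$ labels.

A *row* $a$ gives each job a value $(h_p,x_p)\in[m]\times A$. A *column* $b$ gives each cell an *entry* $(z_{pi},g_{pi})$ with $z_{pi}\in B$. Let $\mathcal A$ and $\mathcal B$ be the sets of all rows and columns. Under $(a,b)$, the *outcome* of job $p$ consists of its offset and its label,

$$(t_p,\ell_p)=(x_p-z_{ph_p},\ g_{ph_p}).$$

The pair $(a,b)$ *satisfies job $p$* if it satisfies those constraints (2)–(4), or their clausal versions, whose antecedent begins with $h_p$. Outside the last layer this means that $t_p=t_{\ell_p}$, and also that $t_p=0$ if $p=p_0$. In the last layer it means that $\ell_p$ *certifies* $t_p$, by giving its sign or one of its nonzero bits. Every nonzero offset has a certifying label, and zero has none.

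An *additive encoding* of dimension $d$ is a map

$$y(a,b)=\varphi(a)+\psi(b)\in\mathbb R^d,$$

where $\varphi$ and $\psi$ are arbitrary. A linear inequality is *local* if there is a set $J$ of at most $w$ jobs such that the inequality holds at $y(a,b)$ whenever $(a,b)$ satisfies all jobs in $J$. An *additive formulation* is a system of local inequalities for an additive encoding.

### 4.2. Trees

A disjunction of two linear inequalities, weak or strict, is *exhaustive* if it holds at every point $y(a,b)$. A *refutation tree* is a finite binary tree that branches on exhaustive disjunctions. At each leaf, the inequalities on the path from the root, together with finitely many local inequalities, must have no real solution.

Any disjunction $(cy\leq\theta)\vee(cy>\theta)$ is exhaustive. So is any split disjunction on coordinates that are integral in the encoding.

Cuts are included as follows. Suppose $cy\leq\theta$ is valid for the current polyhedron on both sides of an exhaustive disjunction. Branch on $(cy\leq\theta)\vee(cy>\theta)$, close the second branch with that disjunction, and continue in the first. This costs two leaves. It accounts for Chvátal–Gomory, mixed integer rounding, lift-and-project and general split cuts. Global cuts are inserted above the original root in the order of their derivation.

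A clause in 0–1 variables is a single inequality, and a resolution step is handled in the same way. Trees therefore also account for clause learning over these variables.

### 4.3. The lower bound

**Theorem 2.** *For all sufficiently large $n$, every refutation tree for an additive encoding of dimension $d\leq 2^n$ has at least $2^{n/80}$ leaves.*

**Corollary 1.** *Branch-and-cut with arbitrary split disjunctions and split cuts needs $2^{\Omega(n)}$ nodes and cuts for each of the following formulations, provided it has at most $2^n$ variables.*

(a) *The big-M formulation of the scheduling model, even if the start times are declared integer. One may add any auxiliary variables that are functions of a single model variable, together with constraints that hold by their definition.*

(b) *Any formulation of the disjunctive form that retains (5) and represents each disjunction (6) separately, for instance by big-M constraints or by the convex hull formulation of Balas [3].*

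(c) *The usual 0–1 formulation of the clausal form.*

**Proof.** In (a) and (c), every variable is a function of the row alone or of the column alone. Every constraint either holds for all pairs or follows from the constraints of one job.

In (b), put $t_{pi}=x_p-z_{pi}$. Put $r_{pi}=0$ if $h_p=i$ and $r_{pi}=4M$ otherwise, and define $s_{piu}$ from $g_{pi}$ in the same way. For each disjunction and each value of its discrete variable, fix a feasible setting of its auxiliary variables. This encoding is additive. The constraints representing (6) always hold, and each inequality in (5) holds when one particular job is satisfied. □

Part (a) allows the proposition $x_p\leq c$ for every threshold $c$ that a solver happens to use, and likewise for $z_{pi}$. Combining branch-and-cut with clause learning over bounds therefore does not escape the lower bound.

Additivity cannot simply be dropped. Suppose each cell receives a 0–1 variable that enforces $x_p\geq z_{pi}$ when it is 1 and $x_p\leq z_{pi}$ when it is 0. Then (8) can be written as two big-M inequalities. Each follows from those for the next layer by branching on the indicators for $h_p=i$, $g_{pi}$ and $h_u$, and on two of the new variables. This gives a tree of polynomial size. Theorem 2 says that no polynomial amount of branching and cutting can take the place of these variables.

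## 5. From trees to triangles

A *triangle* is a set

$$T=\{(a,b)\in\mathcal A\times\mathcal B: f(a)>\tilde f(b)\},$$

where $f$ and $\tilde f$ take values in a totally ordered set. It is *local* if there is a set $J$ of at most $w$ jobs such that every pair in $T$ violates a job in $J$. In particular, the empty set is a local triangle.

A *triangle proof* is a sequence of triangles $T_1,\dots,T_S$ with $T_S=\mathcal A\times\mathcal B$, in which each triangle is local or is contained in the union of two earlier ones. This is the model of [12,16].

The following conversion uses the binary search idea of [13]. The search here runs over the columns rather than over a numerical range, so that the size of the coefficients plays no role.

**Theorem 3.** *For large $n$, a refutation tree with $L$ leaves for an additive encoding of dimension $d$ yields a triangle proof of length at most $(2d+3)\,n^{12\log L}$.*

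**Proof.** There are finitely many encoded points. Each strict inequality can therefore be tightened to a weak one that holds at the same encoded points. Leaves remain infeasible, so assume all inequalities have the form $c^jy\leq\theta_j$. Put

$$\alpha_j(a)=c^j\varphi(a),\qquad \tau_j(b)=\theta_j-c^j\psi(b).$$

The point $y(a,b)$ violates inequality $j$ exactly when $\alpha_j(a)>\tau_j(b)$.

At a given node, consider real vectors $\beta$ indexed by the local inequalities used in the tree and the inequalities on the path to that node. Call $\beta$ *high* if $\beta\geq\alpha(a)$ for some row $a$, and *low* if $\beta\leq\tau(b)$ for some column $b$.

A *program* is a sequence of functions of $\beta$, each with values in a totally ordered set. Each function $f$ must be a constant, be a coordinate of $\beta$, or have earlier *predecessors* $f',f''$, possibly equal, such that

$$f(\beta)>f(\tilde\beta)\quad\text{implies}\quad f'(\beta)>f'(\tilde\beta)\ \text{ or }\ f''(\beta)>f''(\tilde\beta). \tag{9}$$

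By induction, every function in a program is nondecreasing in $\beta$. Let $\lambda$ be the least integer with $2^\lambda-1\geq|\mathcal B|$.

**Claim.** *If the subtree at a node has $L'$ leaves, there is a program of length at most $(2d+3)L'(4\lambda)^{\log L'}$ whose last function $F$ takes values in $\{0,1\}$, equals 1 on high vectors, and equals 0 on low vectors.*

**Proof of Claim.** At a leaf, Helly's theorem and the Farkas lemma give multipliers $\mu_j\geq0$, at most $d+1$ of them nonzero, such that $\sum_j\mu_jc^j=0$ and $\sum_j\mu_j\theta_j<0$. Hence $\sum_j\mu_j\alpha_j(a)=0$ for every row, and $\sum_j\mu_j\tau_j(b)<0$ for every column. Let $F$ indicate whether $\sum_j\mu_j\beta_j\geq0$. The relevant coordinates, the partial sums and $F$ form a program of length at most $2d+3$.

At an internal node, number the children and their branching inequalities 0 and 1, so that child 0 has at most $L'/2$ leaves. Let $\Pi_0,\Pi_1$ be their programs. Write the last functions as $F_0(\beta,\cdot)$ and $F_1(\beta,\cdot)$, where the final argument is the coordinate of the branching inequality.

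List all columns, with repetitions if necessary, as $b_1,\dots,b_{2^\lambda-1}$ in nondecreasing order of $\tau_0$. By monotonicity, the indices $j$ with $F_0(\beta,\tau_0(b_j))=0$ form an initial segment. Let $\kappa(\beta)$ be its length. Define

$$u(\kappa)=\min_{j\leq\kappa}\tau_1(b_j)\qquad(\kappa\geq1),$$

and let $u(0)$ exceed all the numbers $\alpha_1(a)$ and $\tau_1(b)$. Put

$$F(\beta)=F_1(\beta,u(\kappa(\beta))).$$

Suppose $\beta\leq\tau(b_j)$. Then $(\beta,\tau_0(b_j))$ is low at child 0, so $\kappa\geq j$ and $u(\kappa)\leq\tau_1(b_j)$. Thus $(\beta,u(\kappa))$ is low at child 1, and $F(\beta)=0$.

Suppose $\beta\geq\alpha(a)$. For $j\leq\kappa$, the vector $(\beta,\tau_0(b_j))$ is not high at child 0, so $\alpha_0(a)>\tau_0(b_j)$. The disjunction is exhaustive, and therefore $\alpha_1(a)\leq\tau_1(b_j)$. It follows that $u(\kappa)\geq\alpha_1(a)$, which also holds if $\kappa=0$. Thus $(\beta,u(\kappa))$ is high at child 1, and $F(\beta)=1$.

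It remains to give a program for $F$. Binary search determines $\kappa$ with $\lambda$ evaluations of $F_0$. Let $\sigma_i(\beta)$ be the string of the first $i$ answers, ordered lexicographically, and let $j(\sigma_i)$ be the index tested next. Start with the constant $\sigma_0$. Given $\sigma_i$, append the coordinates of $\beta$ that occur in $\Pi_0$. Then append, for each $f$ in $\Pi_0$, the lexicographically ordered pair

$$\Bigl(\sigma_i(\beta),\ f\bigl(\beta,\tau_0(b_{j(\sigma_i(\beta))})\bigr)\Bigr). \tag{10}$$

These functions satisfy (9), as follows.

- If $f$ is a coordinate of $\beta$, the predecessors are $\sigma_i$ and that coordinate.
- If $f$ is a constant or the final coordinate, $\sigma_i$ alone suffices.
- Otherwise, use the pairs (10) formed from the predecessors of $f$. When $\sigma_i(\beta)>\sigma_i(\tilde\beta)$, both of these pairs are larger at $\beta$. When the two strings are equal, property (9) for $f$ applies.

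The last function appended is $\sigma_{i+1}$.

The string $\sigma_\lambda$ is the binary expansion of $2^\lambda-1-\kappa$. Since $u$ is nonincreasing, $u(\kappa)$ is a nondecreasing function of $\sigma_\lambda$ and may be appended. Finally, append $\Pi_1$ with $u(\kappa)$ in place of its final coordinate. The total length is at most

$$2+2\lambda|\Pi_0|+|\Pi_1|\leq4\lambda|\Pi_0|+|\Pi_1|.$$

Because child 0 has at most $L'/2$ leaves, the claim follows by induction.

Now take the program at the root, and associate with each of its functions $f$ the triangle

$$\{(a,b):f(\alpha(a))>f(\tau(b))\}.$$

Constants give empty triangles, and coordinates give local ones. By (9), every other triangle is contained in the union of two earlier ones. The last is $\mathcal A\times\mathcal B$.

Finally, $|\mathcal B|\leq(3Mk)^{n^2m}$, so $\lambda=O(n^{11}\log n)$ and $8\lambda\leq n^{12}$. The length is at most $(2d+3)(8\lambda)^{\log L}$, as required. □

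## 6. A lower bound for triangles

**Theorem 4.** *For large $n$, every triangle proof has length greater than $n^w/4$.*

The proof walks backward through a supposed short triangle proof. It maintains outcomes for a few jobs that violate no constraint among those jobs. Offset zero is forced along a chain that starts at $p_0$, and it must never reach the last layer. Whenever a link of the chain is forgotten, the start times of the detached jobs are shifted to make their offsets nonzero. The main task is to show that this can be done without leaving the current triangle.

### 6.1. Records

A *record* on a set $I$ of jobs assigns to each $p\in I$ an offset $t_p\in\Delta$ and a label $\ell_p$. It is *consistent* if the following hold.

1. If $p_0\in I$, then $t_{p_0}=0$.
2. The jobs of $I$ outside the last layer have distinct labels, and for these jobs $t_{\ell_p}=t_p$ whenever $\ell_p\in I$.
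3. For each $p\in I$ in the last layer, $\ell_p$ certifies $t_p$.

A restriction of a consistent record is consistent. The *chain* of a record starts at $p_0$ and follows labels for as long as it stays in $I$. It is empty if $p_0\notin I$. A *stray* is a job with offset zero that is not on the chain. A record is *safe* if it is consistent and has no strays. Fix a nonzero element $\varepsilon\in\Delta$.

**Lemma 1.** (a) *Changing the offsets of all strays in a consistent record to the same nonzero $\delta\in\Delta$ gives a safe record.*

(b) *A safe record on $I$ extends to a safe record on any $I'\supseteq I$ with $|I'|\leq n/2$, using only offsets in $\{0,\varepsilon\}\cup\{t_p:p\in I\}$.*

**Proof.** (a) Neither $p_0$ nor a job in the last layer is a stray. Suppose $p$ and $\ell_p$ are both in $I$. They have the same offset. Since labels are distinct, one is on the chain if and only if the other is. So both offsets change or neither does.

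(b) It suffices to add one job $p$ to a set $I$ with $|I|+1\leq n/2$. Put $t_p=0$ if $p=p_0$. If $p$ is the label of a job $q\in I$, put $t_p=t_q$. Otherwise put $t_p=\varepsilon$.

If $t_p=0$, then $p$ is on the new chain. That chain has at most $n/2$ jobs, so $p$ is not in the last layer. Hence a job in the last layer can be given a certifying label. For any other job, choose a label that is neither in $I$ nor already used as a label. At most $2|I|<n$ choices are excluded. □

### 6.2. Spread sets

Write $a_I$ for the restriction of row $a$ to the jobs in $I$. A nonempty set $X$ of rows is *$(I,\xi)$-spread* if $a_I=\xi$ for all $a\in X$ and

$$\Pr_{a\in X}(a_K=\zeta)\leq\left(\frac{n}{mM}\right)^{|K|}\qquad\text{for all }K\subseteq P\setminus I\text{ and all }\zeta. \tag{11}$$

Here $a$ is uniform in $X$. The next lemma is the standard density argument of [12,14].

**Lemma 2.** *Any set of more than $n^{-w}|\mathcal A|$ rows contains an $(I,\xi)$-spread set with $|I|\leq w$.*

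**Proof.** Call the set $X_0$. Choose a maximal $I$ for which some $\xi$ satisfies

$$\Pr_{a\in X_0}(a_I=\xi)\geq(n/mM)^{|I|}.$$

The empty set qualifies, so such an $I$ exists. By maximality, the rows of $X_0$ that agree with $\xi$ satisfy (11). There are at most $|\mathcal A|(mM)^{-|I|}$ of them. Hence $n^{|I|}\leq|\mathcal A|/|X_0|<n^w$. □

A *pattern* $\gamma$ is a set of pairs (cell, entry) with distinct cells. Let $[\gamma]$ be the set of columns that agree with it, and put $D=n^3$.

A *position* $(\rho,X,Y)$ consists of:

- a safe record $\rho$ on a set $I$ with $|I|\leq w$;
- an $(I,\xi)$-spread set $X$;
- a set $Y\subseteq[\gamma]$ with $|Y|>e^{-D}|[\gamma]|$.

Here $\gamma$ places the entry $(x_p-t_p,\ell_p)$ in cell $(p,h_p)$ for each $p\in I$, with $(h_p,x_p)$ taken from $\xi$ and $(t_p,\ell_p)$ from $\rho$. Thus every pair in $X\times Y$ has outcomes $\rho$ on $I$.

The next lemma shows that further outcomes can be prescribed, even on a set of jobs that depends on the row.

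**Lemma 3.** *Let $(\rho,X,Y)$ be a position with domain $I$. For each $a\in X$, let $\rho_a$ be a record that extends $\rho$ to a set $I_a$ with $|I_a\setminus I|\leq2w$, using only offsets in $\{0,\varepsilon\}\cup\{t_p:p\in I\}$. Then some pair $(a,b)\in X\times Y$ has outcomes $\rho_a$ on $I_a$.*

**Proof.** Let $\gamma_a$ be the pattern that places $(x_p-t_p,\ell_p)$ in cell $(p,h_p)$ for each $p\in I_a\setminus I$, with values taken from $a$ and $\rho_a$. These are legal entries because $A-\Delta\subseteq B$. It suffices to find $a\in X$ such that $Y$ meets $[\gamma_a]$.

At most $w+2$ offsets are permitted. Consequently, one element of $\gamma_a$ determines the corresponding $h_p$ and leaves at most $w+2$ possibilities for $x_p$. By (11), every subset $\gamma'$ of one of these patterns satisfies

$$\Pr_{a\in X}(\gamma'\subseteq\gamma_a)\leq\eta^{|\gamma'|},\qquad \eta=\frac{(w+2)n}{mM}. \tag{12}$$

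Choose $b$ uniformly from $[\gamma]$. The entries in cells of jobs outside $I$ are then independent and uniform. Independently, give every cell one of $2D$ colors at random.

Fix a color. Let $E_a$ be the event that $b\in[\gamma_a]$ and all cells of $\gamma_a$ have this color. Each element of $\gamma_a$ contributes a factor of at least $q=1/(6DMk)$ to $\Pr(E_a)$. Therefore

$$\frac{\Pr(E_a\cap E_{a'})}{\Pr(E_a)\Pr(E_{a'})}\leq q^{-|\gamma_a\cap\gamma_{a'}|}.$$

This includes the case of conflicting patterns, where the left side is zero. For large $n$,

$$\frac{\eta}{q}=\frac{6Dk(w+2)n}{m}=O\!\left(\frac{\log n}{n^2}\right)\leq\frac1{4w}.$$

Let $Z$ be the average of $\mathbf 1_{E_a}/\Pr(E_a)$ over $a\in X$. Then $\mathbb EZ=1$, and (12) gives

$$\mathbb EZ^2\leq\max_{a\in X}\sum_{\gamma'\subseteq\gamma_a}(\eta/q)^{|\gamma'|}\leq\left(1+\frac1{4w}\right)^{2w}<2.$$

By the Cauchy–Schwarz inequality, some $E_a$ occurs with probability greater than $1/2$. Say that the color *succeeds* when this happens.

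By averaging, fix a coloring for which the success probabilities of the $2D$ colors sum to at least $D$. The successes are now independent, because they depend on disjoint sets of cells. The probability that no color succeeds is at most $e^{-D}$. Since $Y$ has probability greater than $e^{-D}$, some color succeeds for a column in $Y$. □

### 6.3. Discarding exceptional rows and columns

Let $T_1,\dots,T_S$ be a triangle proof. Starting from $\mathcal A_0=\mathcal A$ and $\mathcal B_0=\mathcal B$, define decreasing sets $\mathcal A_v$ and $\mathcal B_v$ as follows.

At step $v$, write $T_v=\{(a,b):f(a)>\tilde f(b)\}$. For $a\in\mathcal A_{v-1}$, put

$$U_v(a)=\{a'\in\mathcal A_{v-1}:f(a')\geq f(a)\},\qquad V_v(a)=\{b\in\mathcal B_{v-1}:f(a)>\tilde f(b)\}.$$

Then $U_v(a)\times V_v(a)\subseteq T_v$. Say that $(I,\xi)$ is *available at $a$* if $U_v(a)$ contains an $(I,\xi)$-spread set. Anything available at $a'$ is also available at $a$ when $f(a)\leq f(a')$.

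For a nonempty $H\subseteq I$, a *shift of $\xi$ on $H$* adds one nonzero element $\delta$ to $x_p$ for all $p\in H$ and changes nothing else. The new values must lie in $A$, which implies $\delta\in\Delta$.

A row $a\in\mathcal A_{v-1}$ is kept in $\mathcal A_v$ if there is a set $I$ of at most $w$ jobs with these properties:

- **(R1)** $(I,a_I)$ is available at $a$.
- **(R2)** For every nonempty $H\subseteq I$, there is a shift $\xi'$ of $a_I$ on $H$ such that $(I,\xi')$ is available at $a$.

Choose one such set and call it $I_v(a)$.

A column $b\in\mathcal B_{v-1}$ is kept in $\mathcal B_v$ if it has this property:

- **(C)** Whenever $b\in V_v(a)\cap[\gamma]$ for some $a\in\mathcal A_{v-1}$ and some pattern $\gamma$ with at most $w$ cells, that intersection has more than $e^{-D}|[\gamma]|$ elements.

**Lemma 4.** *Each step discards at most $2n^{-w}|\mathcal A|$ rows and at most $n^{-w}|\mathcal B|$ columns.*

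**Proof.** First consider the rows for which no set of at most $w$ jobs satisfies (R1). If there were more than $n^{-w}|\mathcal A|$ of them, Lemma 2 would give an $(I,\xi)$-spread set among them with $|I|\leq w$. A member of this set with the smallest value of $f$ would satisfy (R1), a contradiction.

Every other discarded row satisfies (R1) for some $I$ and fails (R2) for some nonempty $H\subseteq I$. Fix $I$ and $H$. Call two assignments on $I$ *equivalent* if they are equal or one is a shift of the other on $H$. The number of equivalence classes is at most

$$(w/M)(mM)^{|I|}.$$

Indeed, in the integer case every class contains an assignment with $x_p=1$ for some $p\in H$. In the clausal case every class has $M$ members.

Suppose two rows $a,a'$ discarded for this $I$ and $H$ have distinct but equivalent restrictions to $I$, and say $f(a)\leq f(a')$. Then $(I,a'_I)$ is available at $a'$ by (R1), and hence at $a$. This contradicts the failure of (R2) at $a$. So the rows in question use at most one assignment from each class, and there are at most $(w/M)|\mathcal A|$ of them.

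There are at most $(3n^2)^w$ choices of $(I,H)$. Since $M\geq n^{6w}$, we have $(3n^2)^ww/M\leq n^{-w}$. This proves the bound for rows.

For a fixed pattern $\gamma$, the sets $V_v(a)\cap[\gamma]$ are nested. The union of those with at most $e^{-D}|[\gamma]|$ elements therefore has at most $e^{-D}|\mathcal B|$ elements. The number of patterns with at most $w$ cells is at most

$$(1+3n^2mMk)^w=2^{O(n^2\log n)}.$$

Since $D=n^3$, the bound for columns follows. □

### 6.4. Completion of the proof

**Proof of Theorem 4.** Suppose $S\leq n^w/4$. By Lemma 4, at least half the rows and half the columns are never discarded. Call an index $v$ *alive* if there is a position $(\rho,X,Y)$ with

$$X\subseteq\mathcal A_{v-1},\qquad Y\subseteq\mathcal B_{v-1},\qquad X\times Y\subseteq T_v.$$

The index $S$ is alive. Take the empty record, $X=\mathcal A_{S-1}$ and $Y=\mathcal B_{S-1}$. Condition (11) holds because $X$ contains at least half the rows and $n\geq2$.

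**Claim.** *Suppose $(a,b)\in T_v\cap(\mathcal A_v\times\mathcal B_v)$, and the outcomes of $(a,b)$ on $I_v(a)$ form a consistent record. Then $v$ is alive.*

**Proof of Claim.** Let $I=I_v(a)$. Let $\gamma$ consist of the entries of $b$ in the cells $(p,h_p)$ selected by $a$ for $p\in I$. The set $Y=V_v(a)\cap[\gamma]$ contains $b$, so (C) gives $|Y|>e^{-D}|[\gamma]|$.

Let $H$ be the set of strays in the record. If $H$ is empty, the record is safe, and (R1) supplies an $(I,a_I)$-spread set $X\subseteq U_v(a)$.

Otherwise (R2) supplies an $(I,\xi')$-spread set $X\subseteq U_v(a)$, where $\xi'$ is a shift of $a_I$ on $H$ by some nonzero $\delta\in\Delta$. The selected cells are unchanged. The outcomes of $X\times Y$ on $I$ are therefore those of $(a,b)$, except that the strays now have offset $\delta$. By Lemma 1(a), this record is safe.

In both cases $X\times Y\subseteq U_v(a)\times V_v(a)\subseteq T_v$. This proves the claim.

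Let $v$ be the smallest alive index, with position $(\rho,X,Y)$ on $I$.

Suppose first that $T_v$ is local, with set of jobs $J$. Use Lemma 1(b) to extend $\rho$ to $I\cup J$. Extend it again to include the jobs that now occur as labels of jobs in $J$. At most $2w$ jobs have been added, and the total is at most $3w\leq n/2$. Any pair with these outcomes satisfies every job in $J$. Lemma 3 gives such a pair in $X\times Y\subseteq T_v$, a contradiction.

Hence $T_v\subseteq T_u\cup T_{u'}$ for some $u,u'<v$. Every $a\in X$ was kept at steps $u$ and $u'$. By Lemma 1(b), extend $\rho$ to a safe record $\rho_a$ on

$$I_a=I\cup I_u(a)\cup I_{u'}(a).$$

Lemma 3 gives $(a,b)\in X\times Y$ with outcomes $\rho_a$. This pair lies in one of the two triangles, say $T_u$, and it also lies in $\mathcal A_u\times\mathcal B_u$. Its outcomes on $I_u(a)$ are a restriction of a safe record and are therefore consistent. By the claim, $u$ is alive, contrary to the choice of $v$. □

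**Proof of Theorem 2.** For a tree with $L$ leaves, Theorems 3 and 4 give

$$(2d+3)\,n^{12\log L}>n^w/4.$$

Since $d\leq2^n$, it follows that $12\log L\geq n/6-O(n/\log n)$. Thus $\log L\geq n/80$ for large $n$. □

The clausal form also separates some standard proof systems. Resolution over parities [17] works with disjunctions of linear equations modulo 2. Semantic cutting planes may infer any inequality that follows over the 0–1 points from two earlier inequalities, and may reuse its conclusions freely.

**Corollary 2.** *The clause sets of Section 2.3 have refutations of polynomial size in resolution over parities. They require $2^{\Omega(n)}$ nodes in stabbing planes and $2^{\Omega(n\log n)}$ lines in semantic cutting planes, regardless of the coefficients.*

**Proof.** Each term $x_{p\nu}\neq z_{pi\nu}$ in the proof of Theorem 1 is a parity equation. Apart from terms that are merely carried along, a substitution for one bit is a valid inference on at most seven propositions. It takes a constant number of steps in resolution over parities, which is implicationally complete [17]. A multivalent resolution is carried out by resolving against the clause that requires the discrete variable to have a value.

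A stabbing planes proof is a refutation tree, so Theorem 2 applies. In a semantic cutting plane proof, the pairs that violate a given line form a triangle. These triangles form a triangle proof, so Theorem 4 applies. □

## 7. Conclusions

The case for keeping a disjunction in logical form goes beyond the cost of carrying integer variables. On the models given here, propagating a two-term disjunction takes polynomially many steps, whereas branch-and-cut on any additive formulation with at most $2^n$ variables takes exponentially many. Several points bear on how this should be read.

- The advantage comes from disjunctions that are derived during the solution. It can be transferred to an integer program by adding a variable for each of them, as in Section 4.3. Better branching directions and more split cuts do not provide it.
- In the scheduling model, learning about individual variables is not enough. The useful conclusions relate two start times. This argues for solvers that can create new precedence disjunctions as well as new bounds.
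- Nonadditive auxiliary variables are not covered. One example is a single 0–1 variable for the whole antecedent of (3). The disjunctive form has no such antecedents, and its big-M and convex hull formulations are both covered.
- A large range is necessary for a theorem of this generality. With integer start times and an indicator for every value, (8) becomes $M$ ordinary clauses, and there is a refutation of size polynomial in $n$ and $M$. The argument does not settle whether the disjunctive form remains hard for small $M$ when such indicators are excluded.
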